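# Sharp Thresholds for the Convergence and Privacy of Differentially Private Decoupled Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially Private Decoupled Training (DP-DT), due to Chen, Luo, Wang and Liu, is claimed to reach a nearly stationary point and to have bounded privacy loss when only the final model is published. It controls sensitivity by shortening each auxiliary step until the result fits in a ball of radius $C$. We show that this rule **latches** the ADMM multipliers on the boundary of the ball, so that both claims fail, and we determine what holds instead.

If the gradient deviation $\zeta$ is below $C$, DP-DT descends. If it is above $C$, DP-DT can diverge on two-point mean estimation, with arbitrarily small steps, and the risk rises at the sharp rate $C(\zeta-C)$. For $G$-Lipschitz micro-batch losses, the worst-case privacy loss of the final model is asymptotically exactly a fraction $(1-C^2/G^2)_+$ of the cost of reading the record at every iteration. Finally, in a single pass, large micro-batches drive this fraction to zero if and only if the local rate is at least $1-1/\sqrt2$.

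## 1 Introduction

Private training is usually analyzed as if every iterate were published. Under the *Hidden State Assumption* (HSA), only the last one is, and for convex losses this can stop the privacy loss from growing. Chen et al. (2024) propose DP-DT to obtain the same benefit in deep learning. Auxiliary models take noise-free steps on $K$ disjoint shards, multipliers tie them to a global model, and noise enters only the global update. Their theory has two parts.

**Convergence.** Suppose micro-batch gradients deviate from the full gradient by at most some finite $\zeta$. Their Theorem 11 states that the iterates tend to a point where the gradient of the augmented Lagrangian has norm at most $C$, plus a term from the regularizer.

**Privacy.** By their Corollary 15, on which their Theorem 16 rests, a step that reads a record adds a fixed amount to its privacy loss, and every other step shrinks that loss. They conclude that the total converges.

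How far such guarantees can go is decided by one design choice. DP-DT does not project its update onto the ball. It lowers the auxiliary learning rate until the update fits. If a multiplier is on the boundary and its update points outward, the only feasible learning rate is zero. The shard then keeps sending an old message, which may point uphill and may encode an old record.

We obtain three results.

**(1) A threshold for divergence.** For $\zeta<C$, gradients of norm at most $C$ recur almost surely under standard step sizes. For every $\zeta>C$, DP-DT can start arbitrarily near the minimizer of a quadratic and escape to infinity, at the largest possible rate (Theorems 3 and 4).

**(2) The exact privacy rate.** We give an accountant for all Lipschitz losses, convex or not. Linear losses in the plane attain its leading constant with only the final model released (Theorem 7).

**(3) A threshold for averaging.** With one pass and micro-batches of $b$ records, the privacy loss per iteration has order $1/b$ when the local rate is at least $1-1/\sqrt2$. Below that value, it does not tend to zero with $b$ (Theorem 9).

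## 2 Related Work

**Hidden-State Accounting.** Amplification by iteration is due to Feldman et al. (2018). Ye and Shokri (2022) and Altschuler and Talwar (2022) prove converging bounds under convexity, and Bertazzi et al. (2025) give time-uniform bounds in a non-convex setting. Annamalai (2024) constructs a non-convex loss for which the last iterate of DP-SGD attains the composition bound. Cebere et al. (2024) give related audits. In those algorithms a record incurs cost only when it is read. Our lower bound uses linear losses and exceeds that cost by a factor proportional to the number of mini-batches.

**Noise-Free Memory.** Chan et al. (2023) prove amplification for convex gradient ADMM. It is known that un-noised state is a hazard. Islamov et al. (2025) note that client buffers obstruct amplification by sampling. Closest to our privacy results, Commey (2026) shows that a numerical scaling buffer of length $H$ can separate two transcripts by $\Omega(\sqrt H)$. The memory we exhibit never expires and is visible in the final model, and we find its exact cost.

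**Clipping Bias.** Chen, Wu and Hong (2020) show that clipped gradient descent can stall on two-point mean estimation. We use a planar version of their dataset. Koloskova et al. (2023) show that ordinary clipping has a finite, tight error floor, at most of the order of the gradient noise. Beznosikov et al. (2020) exhibit divergence under Top-1 compression. We show that the rule in DP-DT has no finite error floor.

## 3 Methodology

### 3.1 Preliminary

**Privacy Definitions.** Datasets are neighbors if they differ by replacing one record. The *privacy loss* at order $\alpha>1$ is the supremum, over neighbors, of the Rényi divergence between the laws of the final model (Mironov, 2017).

**Notation and Setting.** Training makes $E$ passes over $M$ mini-batches, so $T=ME$. Each mini-batch has $K$ micro-batches of $b$ records, one for each shard. Losses are differentiable, and $R$ is the empirical risk.

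We study the basic instance covered by the theory of Chen et al. It has the identity preconditioner, a constant threshold $C$, a common penalty $\rho_t$, zero initial multipliers, a fixed $\theta_0$ and no regularizer.

### 3.2 A Normal Form for DP-DT

Consider a shard with multiplier $\pi$ and micro-batch gradient $g$ at the global model $\theta$. DP-DT sets
$$\theta_k=\theta-\eta'(g+\pi),\qquad \pi^+=\pi+\rho_t(\theta_k-\theta),\qquad u=\rho_t(\theta-\theta_k)-\pi^+ .$$
Here $\eta'$ is the largest number in $[0,\eta_{\rm aux}]$ for which the *message* $u$ has norm at most $C$. Put $m=-\pi$ and $s=2\rho_t\eta'$, and call $a=\rho_t\eta_{\rm aux}$ the *local rate*. Then
$$u=m+s(g-m),\qquad s=\max\{s'\in[0,2a]:\|m+s'(g-m)\|\le C\},\qquad m^+=\tfrac12(m+u). \tag{1}$$
The multiplier stays in the ball, so the separate multiplier clipping in DP-DT is inactive. With $\bar u_t$ the average of the $K$ messages, the global update is
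$$\theta_{t+1}=\theta_t-\eta_t(\bar u_t+z_t),\qquad z_t\sim\mathcal N(0,\sigma^2I), \tag{2}$$
where $\eta_t$ is proportional to $1/\rho_t$. Write $S_t=\sum_{i<t}\eta_i$ and $\Sigma=\sum_{t}\eta_t^2$.

We fix $a\in(0,1/2]$. For $L$-smooth losses, Chen et al. require $\eta_{\rm aux}<2/(L+5\rho_t+2)$, which admits every $a<2/5$ once the penalty is large. Theorems are stated for general $C$. Lemmas and proofs take $C=1$, by rescaling.

### 3.3 Latching

A step is *full* if $s=2a$. For $\|g\|>1$, the *exit point* $X(m,g)$ is the last point of the segment $[m,g]$ in the unit ball. A step that is not full has $u=X(m,g)$. For a unit vector $n$, define
$$\operatorname{dep}_n(x)=1-\langle n,x\rangle,\qquad \operatorname{Cap}(g)=\{v:\|v\|=1,\ \langle v,g\rangle\ge1\}.$$
The cap is the part of the sphere visible from $g$.

**Lemma 1 (Latching).**

(a) *If $\|g\|\le1$, the step is full. If $\|g\|>1$, then $X(m,g)\in\operatorname{Cap}(g)$, and the cap has diameter at most $2\sqrt{1-\|g\|^{-2}}$.*

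(b) *If $\langle n,g\rangle\ge1$, then $\operatorname{dep}_n(u)\le\operatorname{dep}_n(m)$ and $\operatorname{dep}_n(m^+)\le(1-s/2)\operatorname{dep}_n(m)$. Every $x$ in the ball satisfies $\|x-n\|^2\le2\operatorname{dep}_n(x)$.*

(c) *If one gradient $g$ with $\|g\|>1$ is repeated, then $\|m_t-X(m_0,g)\|\le(1-a)^t\|m_0-X(m_0,g)\|$.*

Appendix B.1 contains the proof. By part (b), a multiplier near $n$ stays near $n$ for as long as $\langle n,g\rangle\ge1$. It ignores all other components of the gradient, however large they are.

## 4 Convergence Analysis

### 4.1 Proof Roadmap

**Section 4.2** uses the fact that a shortened step satisfies $\langle u,g\rangle\ge C^2$, and hence $\langle u,\nabla R\rangle\ge C^2-C\zeta$. **Section 4.3** gives an example in which the dynamics keep this inequality nearly tight forever.

### 4.2 Descent Inequality

**Assumption 2 (Smoothness and Bounded Deviation).** *$R$ is $L$-smooth and bounded below, and every micro-batch gradient is within $\zeta$ of $\nabla R$.*

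**Theorem 3 (Descent).** *Let Assumption 2 hold, let $\eta_t$ be non-increasing with $\Sigma<\infty$, and put $\psi(x)=\min\{C(C-\zeta),\,x(x-\zeta)\}$. For every $t_0$ and every bounded stopping time $\tau\ge t_0$,*
$$\mathbb E R(\theta_\tau)\le \mathbb E R(\theta_{t_0})-\mathbb E\sum_{t_0\le t<\tau}\eta_t\,\psi(\|\nabla R(\theta_t)\|)+A(\eta_0+\Sigma),$$
*where $A$ depends only on $a,C,\zeta,L,\sigma$ and the dimension. If $\zeta<C$ and $S_t\to\infty$, then almost surely $\|\nabla R(\theta_t)\|\le C$ infinitely often.*

Appendix B.2 contains the proof. When $\zeta>C$ and $\|\nabla R\|\ge\zeta$, the theorem allows the risk to rise by $C(\zeta-C)$ per unit of $S_t$. We next show that this happens.

### 4.3 Divergence on Mean Estimation

Let $K$ be even and use the loss $\frac12\|\theta-x\|^2$ on $\mathbb R^2$. Half of the shards hold copies of $\zeta e_2$, and the rest hold copies of $-\zeta e_2$. Assumption 2 holds with $L=1$, and $\nabla R(\theta)=\theta$.

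**Theorem 4 (Divergence at the Sharp Rate).** *Let $\zeta>C$, $\sigma\ge0$ and $\delta\in(0,1)$. For every sufficiently small $r>0$, there are $\Sigma_0,A'>0$ with the following property. Start at $\theta_0=-re_1$ and use any positive step sizes with $\Sigma\le\Sigma_0$. Then, with probability at least $1-\delta$,*
$$R(\theta_t)-\min R=\tfrac12\|\nabla R(\theta_t)\|^2\ \ge\ (1-\delta)\,C(\zeta-C)\,S_t-A'\qquad\text{for all }t.$$

*Proof Sketch.* The two groups of multipliers latch in nearly opposite directions. Their small common component carries the model through the minimizer and up the other side. Eventually each multiplier reaches the rim of its cap. It then moves only enough to stay in the cap, so $\langle u,g\rangle\approx C^2$ and the ascent continues. Appendix B.3 gives the full argument, including the noise.

If $S_t\to\infty$, the iterates escape to infinity. Under the geometric penalty of Chen et al., $\eta_t=\eta_0\gamma^t$ and $\Sigma\le\eta_0S_\infty$. A limit then exists, but its gradient is as large as we please when $S_\infty$ is large and $\eta_0$ is small.

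Their Theorem 11 would bound this gradient by $\sqrt{K+1}\,C$, because at consensus $\nabla R$ is the sum of the Lagrangian's $K+1$ primal partial gradients. Thus their stationarity bound fails even for starting points next to the minimizer, and letting the penalty grow more slowly does not repair it.

## 5 Privacy Loss Analysis

### 5.1 Preliminary

In this section $\sigma>0$ and the step size is a constant $\eta$. Let
$$\varepsilon_1=\frac{2\alpha C^2}{K^2\sigma^2}$$
be the cost of one Gaussian step of sensitivity $2C/K$. If shards simply sent clipped micro-batch gradients, publishing the whole trajectory would cost at most $E\varepsilon_1$.

For neighboring datasets, let $u_t,u_t'$ be the messages of the shard in which they differ, computed along the same sequence of global models.

**Lemma 5 (From Messages to Privacy).** *If $\sum_{t<T}\|u_t-u_t'\|^2\le\Lambda$ along every sequence, the Rényi divergence between the trajectories is at most $\varepsilon_1\Lambda/4$. For linear losses, the divergence between the final models equals $\frac{\varepsilon_1}{4T}\|\sum_{t<T}(u_t-u_t')\|^2$.*

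The first part is a case of the adaptive composition of Feldman and Zrnic (2021). Appendix C.1 includes a short proof.

### 5.2 Privacy Accounting

Let $q=\sqrt{(1-C^2/G^2)_+}$. The next lemma says that a shard forgets whatever part of a discrepancy exceeds $2Cq$, the largest diameter of a cap.

**Lemma 6 (Contraction of the Excess).** *If $m,m'$ are updated with the same gradient $g$, and $\|g\|\le G$, then*
$$(\|u-u'\|-2q)_+\le(1-2a)\,(\|m-m'\|-2q)_+ .$$

Let $\varepsilon_{M,E}$ be the worst-case privacy loss over all dimensions, losses and neighbors for which every micro-batch risk is $G$-Lipschitz.

**Theorem 7 (Exact Privacy Rate).** *For all $K,b,M,E$ and $\alpha>1$,*
$$\Big(q-\frac3{aE}\Big)_+^2\ \le\ \frac{\varepsilon_{M,E}}{T\varepsilon_1}\ \le\ q^2+\frac1{aM}.$$
*The upper bound also holds when the trajectory is published. The lower bound holds for linear losses on $\mathbb R^2$. In particular,*
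$$\lim_{M,E\to\infty}\frac{\varepsilon_{M,E}}{T}=\frac{2\alpha C^2}{K^2\sigma^2}\Big(1-\frac{C^2}{G^2}\Big)_+ .$$

Appendices C.2 and C.3 prove these statements. For $G\le C$, the privacy loss is $O(E)$. For every $G>C$, it has order $ME$ once $E$ is large, and the HSA does not improve even the leading constant.

Iterating Corollary 15 of Chen et al. gives $O(E)$ uniformly in $M$, even if its contraction factors are replaced by $1$. That recursion is therefore invalid for DP-DT. It applies the same update map to both runs whenever the differing record is absent, although the runs have different multipliers.

### 5.3 The Effect of Micro-Batch Size

In Theorem 7, one record may determine its micro-batch gradient. Now require each *record's* loss to be $G$-Lipschitz, so that one record changes that gradient by at most $2G/b$. Also take $E=1$, so that the record is read once. Let $\varepsilon^{\rm rec}_{T,b}$ be the worst-case privacy loss in this class.

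Lift $m$ to the point $(m,h(m))$ on the upper hemisphere, where $h(m)=\sqrt{1-\|m\|^2}$. Let $\operatorname{dist}$ be the geodesic distance between lifts. This is the same geometry as the Bures metric on the Bloch ball in quantum information.

**Lemma 8 (Spherical Non-Expansiveness).** *Let $a\ge1-1/\sqrt2$. If $m,m'$ lie in the open ball and are updated with the same gradient, then both $\operatorname{dist}(m^+,m'^+)$ and $\|u-u'\|$ are at most $\operatorname{dist}(m,m')$.*

**Theorem 9 (Threshold for Averaging).** *Let $G>C$. There is $c=c(a,G/C)>0$ such that the following hold for every $b\ge1$.*

(i) *If $a\ge1-1/\sqrt2$, then*
$$\frac cb\ \le\ \liminf_{T\to\infty}\frac{\varepsilon^{\rm rec}_{T,b}}{T\varepsilon_1}\ \le\ \sup_T\frac{\varepsilon^{\rm rec}_{T,b}}{T\varepsilon_1}\ \le\ \frac{5G}{Cb}.$$

(ii) *If $a<1-1/\sqrt2$, then*
$$c\ \le\ \liminf_{T\to\infty}\frac{\varepsilon^{\rm rec}_{T,b}}{T\varepsilon_1}\ \le\ \sup_T\frac{\varepsilon^{\rm rec}_{T,b}}{T\varepsilon_1}\ \le\ 1.$$

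*Both lower bounds hold for linear losses on $\mathbb R^2$.*

*Proof Sketch.* A tangential gradient turns a radial gap $y$ at the boundary into a latched gap of order $\sqrt y$. This gives the rate $1/b$. To repeat the effect, the pair must approach the boundary again. Each step can halve the distance to the boundary while multiplying the gap by $1-a$. The square root outweighs this loss exactly when $\sqrt2(1-a)>1$. Appendices C.4 and C.5 give the proofs.

The threshold is about $0.293$, so both regimes occur in the admissible range $a<2/5$. The smaller learning rates are the less private ones.

## 6 Discussion and Future Work

**Weight decay.** The privacy upper bounds hold for any step sizes and any data-independent regularizer, since they bound the transcript of noisy averages. With weight decay $\lambda>0$, message $t$ enters the final model with weight proportional to $w_t=(1+\lambda\eta)^{t-T}$. In the example of Theorem 7 the messages converge, so as $E\to\infty$ its privacy loss tends to
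$$q^2\varepsilon_1\lim\frac{(\sum_tw_t)^2}{\sum_tw_t^2}=q^2\varepsilon_1\Big(1+\frac2{\lambda\eta}\Big).$$
Weight decay thus caps the loss in this example, but at a level that is unbounded as $\lambda\to0$.

**A repair.** Define the message as the Euclidean projection of $m+2a(g-m)$ onto the ball. Projection is non-expansive, so Lemma 6 then holds with $q=0$. The proof of Theorem 7 gives privacy loss at most $E\varepsilon_1/a$ for all differentiable losses.

**Limitations.** We do not analyze RMSProp, which Chen et al. use in their experiments, so our results concern their guarantees and are not an audit of their trained models. The boundary case $\zeta=C$ and the best constants in Theorem 9 remain open.

## 7 Conclusion

Shortening a step until it fits in a ball can give DP-DT permanent memory. The method can diverge once gradient deviation exceeds $C$, and it can leak a record at every iteration once gradient norms exceed $C$. We determined both rates exactly, along with the local rate below which larger micro-batches cannot remove the leak.

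## Appendix A. Notation Table

| Symbol | Meaning |
|---|---|
| $m,\ g,\ u$ | Negated multiplier, micro-batch gradient and message of a shard |
| $a,\ s$ | Local rate and step parameter in (1) |
| $S_t,\ \Sigma$ | $\sum_{i<t}\eta_i$ and $\sum_t\eta_t^2$ |
| $\xi_t$ | $\theta_{t+1}-\theta_t$; in dimension $d$, $\mathbb E\lVert\xi_t\rVert^2\le\eta_t^2(1+d\sigma^2)$ |
| $h(m)$ | $\sqrt{1-\lVert m\rVert^2}$ |
| $e,\ p$ | $(g-m)/\lVert g-m\rVert$ and $\langle m,e\rangle$ |

## Appendix B. Convergence Analysis

Solving a quadratic and applying the parallelogram law give, respectively,
$$X(m,g)=m+\big(\sqrt{p^2+h(m)^2}-p\big)\,e, \tag{3}$$
$$h(m^+)^2=\tfrac12h(m)^2+\tfrac12h(u)^2+\tfrac14\|u-m\|^2. \tag{4}$$
By (3), the update is continuous in $(m,g)$ for $\|g\|>1$. For $\|g\|\le1$ it is affine. By (4), multipliers started at $0$ stay in the open ball.

### B.1 Proof of Lemma 1

(a) If $\|g\|\le1$, the segment lies in the ball. Otherwise, the norm has non-negative derivative along the segment at its exit point $v$. Hence $\langle v,g-v\rangle\ge0$, that is, $v\in\operatorname{Cap}(g)$. Every $v$ in the cap satisfies $\big\|v-g/\|g\|^2\big\|^2\le1-\|g\|^{-2}$, which bounds the diameter.

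(b) The function $\operatorname{dep}_n$ is affine, non-negative at $m$ and non-positive at $g$. Apply it to $u=(1-s)m+sg$ and $m^+=(1-s/2)m+(s/2)g$. Also $\|x-n\|^2\le2-2\langle n,x\rangle$.

(c) We have $\|u-m\|=\min\{2a\|g-m\|,\|X-m\|\}\ge2a\|X-m\|$. The point $m^+$ moves half this distance toward $X$ and has the same exit point. ∎

### B.2 Proof of Theorem 3

Put $f_t=\nabla R(\theta_t)$ and $\psi_t=\psi(\|f_t\|)$. For one shard, let $x_t=(\psi_t-\langle m_t,f_t\rangle)_+$.

If the step is not full, Lemma 1(a) gives $\langle u_t,f_t\rangle\ge1-\zeta\ge\psi_t$. If it is full, then $u_t=(1-2a)m_t+2ag_t$, and $\langle g_t,f_t\rangle\ge\|f_t\|(\|f_t\|-\zeta)\ge\psi_t$. In both cases,
$$\langle u_t,f_t\rangle\ge\psi_t-(1-2a)x_t,\qquad \langle m_{t+1},f_t\rangle\ge\psi_t-(1-a)x_t. \tag{5}$$

The function $\psi$ is $(2+\zeta)$-Lipschitz. Therefore $x_{t+1}\le(1-a)x_t+(3+\zeta)L\|\xi_t\|$, with $x_0\le1$. Multiplying by $\eta_{t+1}\le\eta_t$ and summing gives
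$$a\sum_t\eta_tx_t\le\eta_0+(3+\zeta)L\sum_t\eta_t\|\xi_t\| .$$
The right side has expectation $O(\eta_0+\Sigma)$.

By smoothness,
$$R(\theta_{t+1})\le R(\theta_t)-\eta_t\langle f_t,\bar u_t+z_t\rangle+\tfrac L2\|\xi_t\|^2.$$
Insert (5), averaged over shards, and sum over $t_0\le t<\tau$. The terms linear in $z_t$ have mean zero, so the inequality follows.

Finally, let $\zeta<C$, and let $\tau$ be the first $t\ge t_0$ with $\|f_t\|\le1$. For $t_0\le t<\tau$ we have $\psi_t=1-\zeta>0$. Hence $\mathbb ES_{\tau\wedge N}$ is bounded in $N$. Since $S_t\to\infty$, we get $\tau<\infty$ almost surely, for every $t_0$. ∎

### B.3 Proof of Theorem 4

Shards with the same data evolve identically. Label the groups so that $g_t^\pm=\theta_t\pm\zeta e_2$. Then $\bar u_t=(u_t^++u_t^-)/2$. Choose $\kappa\in(0,1/8)$ with
$$\omega:=\zeta(1-2\kappa)-1-2\kappa>(1-\delta)(\zeta-1).$$

We fix a small $r$ and then let $\Sigma\to0$. Below, $o(1)$ denotes a quantity whose supremum over time tends to zero in probability, uniformly over schedules. We use three such estimates:

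- $\max_t\eta_t=o(1)$.
- $\sum_t\|\xi_t\|^2=o(1)$, by Markov's inequality.
- $\sum_{i<t}\eta_i\langle V_i,z_i\rangle=o(1)$ for bounded $V_i$ determined by $z_0,\dots,z_{i-1}$, by Doob's maximal inequality.

We discard finitely many events whose probabilities tend to zero.

**1. Crossing the minimizer.** Put $\zeta_r=\sqrt{\zeta^2+r^2}$, $c=r/\zeta_r$ and $n^\pm=g_0^\pm/\zeta_r=(-c,\pm\sqrt{1-c^2})$. Along the path $\vartheta(S)=(cS-r)e_1$,
$$\langle n^\pm,\vartheta(S)\pm\zeta e_2\rangle=\zeta_r-c^2S .$$
This equals $1+\kappa$ at $S^*=(\zeta_r-1-\kappa)/c^2$. Let $\varrho=cS^*-r$. As $r\to0$, we have $\varrho\to\infty$ and $n^\pm\to\pm e_2$.

Let $t_1$ be the first $t$ with $S_t\ge S^*$. For earlier times the theorem holds with any $A'\ge\zeta S^*$, so assume that $t_1$ exists. Then $S_{t_1}=S^*+o(1)$, and $t_1\to\infty$ as $\Sigma\to0$.

Fix $N$. By continuity and Lemma 1(c), $\operatorname{dep}_{n^\pm}(m_N^\pm)\le(1-a)^N+o(1)$. Let $N\le t\le t_1$, and suppose that $\langle n^\pm,g_i^\pm\rangle\ge1$ for $N\le i<t$. By Lemma 1(b), those messages and $m_t^\pm$ lie within $2(1-a)^{N/2}$ of $n^\pm$. Hence
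$$\|\theta_t-\vartheta(S_t)\|\le2(1-a)^{N/2}S^*+o(1).$$
For large $N$ this is below $\kappa/2$, so $\langle n^\pm,g_t^\pm\rangle\ge1$ as well. By induction the estimates hold up to $t_1$. Since $N$ is arbitrary,
$$\theta_{t_1}=\varrho e_1+o(1),\qquad m_{t_1}^\pm=n^\pm+o(1). \tag{6}$$

**2. A region of ascent.** Define
$$W(m,g)=(\langle m,g\rangle-1)^2+h(m)^2(\|g\|^2-1).$$
Expanding shows that
$$W(m,g)=\|g-m\|^2-\det(m,g)^2=\|g-m\|^2\big(p^2+h(m)^2\big).$$
By the determinant form, replacing $m$ with $m+s(g-m)$ multiplies $W$ by $(1-s)^2$.

Write $W_t^\pm=W(m_t^\pm,g_t^\pm)$, and let $\phi_t$ be the polar angle of $\theta_t$. Let $\tau$ be the first $t\ge t_1$ at which one of the following fails:
$$\|\theta_t\|\ge\varrho/2,\qquad|\phi_t|\le\kappa,\qquad W_t^\pm\le4\kappa^2,\qquad\|m_t^\pm\mp e_2\|\le2\kappa. \tag{7}$$
By (6), $W_{t_1}^\pm=\kappa^2+o(1)$, and $\tau>t_1$ for small $r$. We show that no condition can fail at $\tau$.

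Let $t_1\le t<\tau$. For large $\varrho$ we have $\|g_t^\pm\|\ge1+1/a$, so each message is an exit point. Since $(\langle u,g\rangle-1)^2=W(u,g)\le W(m,g)$,
$$1\le\langle u_t^\pm,g_t^\pm\rangle\le1+2\kappa. \tag{8}$$

Let $\hat\theta_t=\theta_t/\|\theta_t\|$, and let $\nu_t$ be its rotation by $\pi/2$, so that $\|\nu_t-e_2\|\le\kappa$. By (8),
$$|\langle u_t^\pm,\hat\theta_t\rangle|\le(\zeta+2)/\|\theta_t\|.$$
For large $\varrho$, the unit vector $u_t^\pm$ is therefore within $\kappa$ of $\nu_t$ or of $-\nu_t$. By (3), $\|u-m\|\le2\sqrt W/\|g-m\|\le2\kappa$. Together with (7), this forces $u_t^\pm$ to be near $\pm\nu_t$.

Thus $\|u_t^\pm\mp e_2\|\le2\kappa$, and the fourth condition in (7) passes to $t+1$ by averaging. Using (8) and $\langle u_t^\pm,\nu_t\rangle=\pm(1-\langle u_t^\pm,\hat\theta_t\rangle^2)^{1/2}$, we also obtain
$$-\langle\bar u_t,\theta_t\rangle\ge\omega,\qquad|\langle\bar u_t,\nu_t\rangle|\le\frac{(\zeta+2)^2}{2\|\theta_t\|^2}. \tag{9}$$

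**3. Radius and angle.** Let $Z_t=\sum_{t_1\le i<t\wedge\tau}\eta_i\langle\hat\theta_i,z_i\rangle$. We may assume that $|Z_t|\le1$ and $\|\xi_t\|\le1$ for all $t$. Put $Y_t=\|\theta_t\|+Z_t+1$, which lies between $\|\theta_t\|$ and $\|\theta_t\|+2$.

Convexity of the norm and (9) give $Y_{t+1}\ge Y_t+\omega\eta_t/Y_t$. Also $Y_{t_1}\ge\varrho$. Squaring and summing yields
$$\|\theta_t\|\ge\sqrt{\varrho^2+2\omega(S_t-S_{t_1})}-2\qquad(t_1\le t\le\tau). \tag{10}$$
For $\varrho\ge4$, the right side is at least half the square root. So the first condition in (7) persists. Comparison with an integral gives
$$\sum_{t_1\le t<\tau}\eta_t\|\theta_t\|^{-3}\le\frac8{\omega\varrho}+o(1).$$

The polar angle has gradient $\nu/\|\theta\|$ and a Hessian of norm $\|\theta\|^{-2}$. Taylor's formula and (9) now give, for $t_1\le t\le\tau$,
$$|\phi_t|\le\frac{4(\zeta+2)^2}{\omega\varrho}+o(1).$$
For large $\varrho$, the second condition persists.

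**4. The multipliers stay near the rim.** Fix a sign, let $t_1\le t<\tau$, and put $h_t=h(m_t)$. By (3), $\langle m^+,e\rangle=(p+\sqrt{p^2+h^2})/2\ge0$. Hence
$$\langle m_{t+1},g_t-m_{t+1}\rangle\ge0. \tag{11}$$
For $t>t_1$, apply (11) at time $t-1$. Since $g_t=g_{t-1}+\xi_{t-1}$ and $\|g_t-m_t\|\ge1$, we get $p_t\ge-\|\xi_{t-1}\|$. Then (3) gives $\|u_t-m_t\|\le h_t+2\|\xi_{t-1}\|$, and (4) gives
$$h_{t+1}\le\tfrac{\sqrt3}2h_t+\|\xi_{t-1}\|.$$
Consequently $(\sum_{t_1\le t<\tau}h_{t+1}^2)^{1/2}\le8+o(1)$. By Cauchy–Schwarz, $\sum_{t_1\le t<\tau}\eta_th_{t+1}=o(1)$.

Put $P_t=\langle m_{t+1},g_t\rangle-1$ and $V_t=P_tm_{t+1}+h_{t+1}^2g_t$. Expanding $W$ in its second argument, and using $W(m_{t+1},g_t)\le W_t$, gives
$$W_{t+1}\le W_t+2\langle V_t,\xi_t\rangle+\|\xi_t\|^2 .$$
We have the following bounds:

- $|P_t|\le1$ and $h_{t+1}\|g_t\|\le2$, because $W(m_{t+1},g_t)\le1$.
- $P_t\ge-h_{t+1}^2$, by (11).
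- $\|m_{t+1}-u_t\|\le h_{t+1}$, by (4).

It follows that $\|V_t\|\le3$ and $\|V_t-(P_t)_+u_t\|\le4h_{t+1}$. Both messages are unit vectors, so $\langle u_t^\pm,\bar u_t\rangle=(1+\langle u_t^+,u_t^-\rangle)/2\ge0$. Therefore
$$W_{t+1}\le W_t+8\eta_th_{t+1}-2\eta_t\langle V_t,z_t\rangle+\|\xi_t\|^2 .$$
Summing gives $W_t\le\kappa^2+o(1)$ up to time $\tau$, so the third condition persists.

Hence $\tau=\infty$ with probability at least $1-\delta$ once $\Sigma$ is small. Since $\omega>(1-\delta)(\zeta-1)$ and $S_{t_1}\le S^*+1$, inequality (10) gives the theorem for a suitable $A'$. ∎

## Appendix C. Privacy Loss Analysis

### C.1 Proof of Lemma 5

Let $P,P'$ be the densities of the transcript $(\bar u_t+z_t)_{t<T}$, which determines the trajectory. Given the past, entry $t$ is Gaussian. Its two possible means differ by $(u_t-u_t')/K$, since all other shards see the same data and models. Completing the square gives
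$$P^\alpha P'^{\,1-\alpha}=\widetilde P\,\exp\Big(\frac{\alpha(\alpha-1)}{2K^2\sigma^2}\sum_t\|u_t-u_t'\|^2\Big),$$
where $\widetilde P$ is the probability density with conditional means $\alpha\bar u_t+(1-\alpha)\bar u_t'$. Integration proves the first claim.

For linear losses the messages are deterministic. The final models are then Gaussian with covariance $T\eta^2\sigma^2I$, and their means differ by $\frac\eta K\sum_t(u_t-u_t')$. This gives the second claim. ∎

### C.2 Proof of Lemma 6

If both steps are full, then $u-u'=(1-2a)(m-m')$. If both messages are exit points, Lemma 1(a) gives $\|u-u'\|\le2q$.

In the remaining case, after exchanging the runs, the exit parameters satisfy $s<2a<s'\le1$. Put $\mu=(2a-s)/(s'-s)$. Then
$$u=X(m,g),\qquad u'=(1-\mu)\big(m'+s(g-m')\big)+\mu X(m',g).$$
With $x=(\|m-m'\|-2q)_+$, the triangle inequality gives
$$\|u-u'\|\le(1-\mu)(1-s)(2q+x)+2q\mu\le2q+(1-\mu)(1-s)x .$$
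Finally, $(1-\mu)(1-s)\le1-s-\mu(s'-s)=1-2a$. ∎

### C.3 Proof of Theorem 7

**Upper bound.** Fix a sequence of global models. Put $x_t=(\|m_t-m_t'\|-2q)_+$ and $y_t=(\|u_t-u_t'\|-2q)_+$. Since $x_0=0$ and $x_{t+1}\le(x_t+y_t)/2$, we have $\sum_{t<T}x_t\le\sum_{t<T}y_t$.

At the $E$ steps that read the differing record, $y_t\le2$. At all other steps, Lemma 6 gives $y_t\le(1-2a)x_t$. Thus $\sum y_t\le(1-2a)\sum y_t+2E$, so $\sum y_t\le E/a$.

Both $\|u_t-u_t'\|$ and $2q$ are at most $2$, so $\|u_t-u_t'\|^2\le4q^2+4y_t$. Apply Lemma 5 with $\Lambda=4q^2T+4E/a$.

**Lower bound.** Assume $G>1$, and put $n^\pm=(1/G,\pm q)$. Use the loss $\langle x,\theta\rangle$. Every record equals $Ge_1$, except one that equals $bn^\pm-(b-1)Ge_1$. The two signs give neighboring datasets. The exceptional micro-batch has gradient $n^\pm$, and all others have gradient $Ge_1$.

In run $\pm$, every gradient satisfies $\langle n^\pm,g\rangle=1$. By Lemma 1(b), $\operatorname{dep}_{n^\pm}(m_t)$ never increases. The exceptional step is full, so it multiplies this depth by at most $1-a$. After $l$ complete epochs, all messages of the affected shard are therefore within $\sqrt2(1-a)^{l/2}$ of $n^\pm$.

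Summing over epochs gives $\sum_t\|u_t^\pm-n^\pm\|\le2\sqrt2M/a$. Hence
$$\Big\|\sum_t(u_t^+-u_t^-)\Big\|\ge2qT-\frac{4\sqrt2M}a\ge2T\Big(q-\frac3{aE}\Big).$$
Lemma 5 completes the proof. ∎

### C.4 Proof of Lemma 8

In the coordinate $m$, the hemisphere has metric tensor $(I-mm^\top)^{-1}$. Its dual norm is $N_m(y)=(\|y\|^2-\langle y,m\rangle^2)^{1/2}$. A curve has speed at most $1$ exactly when $\langle y,\dot m\rangle\le N_m(y)$ for all $y$. By convexity of the square,
$$N_{m^+}(y)^2\ge\tfrac12N_m(y)^2+\tfrac12N_u(y)^2. \tag{12}$$

Join $m$ to $m'$ by a shortest arc at unit speed. The arc stays in the open hemisphere. By (3), the parameter $s$ is either constant along it or the minimum of $2a$ and a smooth function. It is thus Lipschitz, and almost everywhere it has the derivative of an active branch. We treat the two branches.

*Full step.* Here $\|\dot u\|\le\|\dot m\|\le1$. By (12),
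$$\langle y,\dot m^+\rangle\le(1-a)N_m(y)\le\sqrt2(1-a)N_{m^+}(y)\le N_{m^+}(y).$$

*Exit point.* Here $\dot u=(1-s)\dot m+\dot s(g-m)$ and $\langle u,\dot u\rangle=0$. By (3), $\langle u,e\rangle>0$. Set
$$y'=y-\frac{\langle y,e\rangle}{\langle u,e\rangle}\,u,$$
which is orthogonal to $e$. Then
$$\langle y,\dot u\rangle=\langle y',\dot u\rangle=(1-s)\langle y',\dot m\rangle\le N_m(y')=N_u(y')=N_u(y).$$
The last two equalities use $y'\perp u-m$ and $\|u\|=1$. Hence $\|\dot u\|\le1$, and (12) gives
$$\langle y,\dot m^+\rangle\le\tfrac12\big(N_m(y)+N_u(y)\big)\le N_{m^+}(y).$$

Integrating along the arc proves both claims. ∎

### C.5 Proof of Theorem 9

**1. Upper bounds.** The bound in (ii) follows from $\|u_t-u_t'\|\le2$ and Lemma 5.

For (i), put $\chi=2G/b$. We may assume $\chi\le1$, since otherwise $5G/b>1$. When the record is read, both runs have the same $m$, and $\|g-g'\|\le\chi$. Let their step parameters be $s\le s'$. Put $\tilde u=m+s'(g-m)$, so that $\|\tilde u-u'\|\le\chi$.

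If $s=s'$, then $\|u-u'\|\le\chi$ and $(h(u)-h(u'))^2\le2\chi$.

If $s<s'$, then $u$ is an exit point and $\langle u,\tilde u-u\rangle\ge0$. Therefore
$$1+\|\tilde u-u\|^2\le\|\tilde u\|^2\le\|u'\|^2+3\chi,$$
which says that $\|\tilde u-u\|^2+h(u')^2\le3\chi$.

In both cases, $\|u-u'\|^2+(h(u)-h(u'))^2\le8\chi$. By (4), $h(m^+)$ is the norm of the vector $\big(h(m)/\sqrt2,\ h(u)/\sqrt2,\ (u-m)/2\big)$. The reverse triangle inequality shows that the lifts of $m^+$ and $m'^+$ have squared Euclidean distance at most $4\chi$. Hence $\operatorname{dist}(m^+,m'^+)^2\le\pi^2\chi$.

By Lemma 8, $\|u_t-u_t'\|^2\le10\chi$ at every step. Lemma 5 gives the bound $5G/b$.

**2. Reduction for the lower bounds.** Use linear losses in the plane, with records of norm at most $G$, and give the other shards zero losses. Call a pair of points *reachable* if it is a limit of multiplier pairs produced by finite one-pass runs on neighboring datasets. Reachable pairs form a closed set. By continuity, they are preserved by a common step with any gradient of norm at most $G$.

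Call a reachable pair $(v,v')$ *latched* if both points lie in $\operatorname{Cap}(g)$ for some $g$ with $\|g\|=G$. Take a finite run ending within $\iota$ of $v$ and $v'$, and repeat $g$ from then on. By Lemma 1(b), all later messages lie within $\sqrt{2\iota}$ of $v$ and $v'$, respectively. Letting $T\to\infty$ and then $\iota\to0$ in Lemma 5 gives
$$\liminf_{T\to\infty}\frac{\varepsilon^{\rm rec}_{T,b}}{T\varepsilon_1}\ge\tfrac14\|v-v'\|^2. \tag{13}$$

**3. Taking a square root.** Put $J=\sqrt{G^2-1}$ and $y_*=\min\{1,J^2/8\}$.

*Claim. If $n$ is a unit vector and $((1-x)n,(1-y)n)$ is reachable with $0\le8x\le y\le y_*$, then some latched pair has gap at least $\sqrt y/2$.*

Repeat the gradient $g=n+Jn^\perp$, where $n^\perp$ is a unit vector orthogonal to $n$. By Lemma 1(c), the two exit points form a latched pair.

Let $v$ be the exit point from $(1-y)n$, with exit parameter $s$. Then $\|v-n\|^2=2\operatorname{dep}_n(v)=2(1-s)y$. Moreover, $sJ\le\|v-n\|\le\sqrt{2y}\le J/2$. So $s\le1/2$ and $\|v-n\|\ge\sqrt y$. The other exit point is within $\sqrt{2x}\le\sqrt y/2$ of $n$. This proves the claim.

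**4. The lower bound in (i).** Repeating a unit gradient $n$ brings both multipliers arbitrarily close to $n$. Next use $b$ copies of $n$, replacing one by $(1-y_*)n$ in the second dataset. Both steps are full, so $(n,(1-ay_*/b)n)$ is reachable.

The claim yields a latched pair with gap at least $\frac12\sqrt{ay_*/b}$, and (13) gives the rate $ay_*/(16b)$. This construction works for every $a$.

**5. The lower bound in (ii).** Let $(m,m')$ be reachable, with $m-m'=wn$ for some $w>0$ and unit vector $n$. Fix $N$ with $\mu:=(1-a)^N\le1/2$. Apply the gradient $-\mu m/(1-\mu)$ for $N$ steps. It has norm at most $1$, so the steps are full and lead to $(0,-\mu wn)$.

Write the subsequent pairs as $((1-x_j)n,(1-y_j)n)$, with $x_0=1$. At step $j$, apply the gradient
$$\min\Big\{G,\ 1+\frac{1-2a}{2a}x_j\Big\}\,n .$$
The full-step message of the first run does not pass $n$. That of the second run lies between its own multiplier and the first message. Both steps are therefore full, and
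$$y_j-x_j=\mu w(1-a)^j,\qquad x_{j+1}=\max\{x_j/2,\ (1-a)x_j-a(G-1)\}.$$
The sequence $x_j$ decreases geometrically, and it halves at each step once $x_j\le2a(G-1)$. Hence $2^{-j}\le x_j\le c_12^{-j}$ for some $c_1=c_1(a,G)\ge1$.

Take the first $j$ with $\mu w(2-2a)^j\ge8c_1$. Since $\mu w\le1$, we have $j\ge1$, and minimality gives $\mu w(2-2a)^j\le16c_1$. It follows that
$$8x_j\le y_j\le17c_12^{-j}.$$
As $w\to0$, we have $j\to\infty$, so the claim applies for small $w$. It gives a latched pair with gap $w'\ge2^{-j/2}$, and thus
$$\frac{w'}{w}\ge\frac{\mu}{16c_1}\big(\sqrt2(1-a)\big)^j .$$

Since $a<1-1/\sqrt2$, the right side tends to infinity as $w\to0$. So there is $w_0=w_0(a,G)>0$ such that every reachable pair with gap $w\in(0,w_0]$ leads to a latched pair with gap at least $2w$. Starting from the pair in step 4, finitely many repetitions produce a latched gap larger than $w_0$. By (13), the rate is at least $w_0^2/4$ for every $b$. ∎
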